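\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Sharp Threshold for Detecting Mixed Memberships at Bounded Degree Using the Logarithm of the Symmetric Laplacian Inverse Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric Laplacian inverse matrix (SLIM) scores pairs of nodes by discounted random-walk visits. We study it at bounded expected degree in the degree-corrected mixed membership model. The degree parameters are bounded and independent of the memberships, and all communities have the same expected degree. In this regime the leading eigenvectors of SLIM are asymptotically uncorrelated with the memberships. We show that an entrywise logarithm with a slowly vanishing cutoff repairs this, and we find the exact threshold. If a membership direction has eigenvalue $\lambda>\lambda_\gamma$, polylogarithmically many leading eigenvectors capture a constant fraction of it. If $|\lambda|<\lambda_\gamma$, even $n^{1-\delta}$ of them capture a vanishing fraction. The threshold $\lambda_\gamma$ is determined by fractional moments of hitting-time transforms on a Galton--Watson tree. It lies strictly above the Kesten--Stigum threshold for every discount rate $\gamma$ and converges to it as $\gamma\to\infty$. For fixed $\gamma$ and growing degree, the ratio of the two thresholds tends to one if and only if the degree parameters are constant.
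\end{abstract}

\section{Introduction}

Network data record friendships, citations, hyperlinks and molecular interactions, and a basic task is to find the communities that organize them. Nodes often take part in several communities, so the object to be estimated is a vector of membership weights for each node. Most nodes also have only a handful of neighbors, even when the network is very large. We consider networks with both features: mixed memberships and bounded expected degree.

The standard framework is the stochastic blockmodel \cite{SBM}. Degree heterogeneity was added in \cite{DCSBM} and mixed memberships in \cite{MMSB}, and the degree-corrected mixed membership (DCMM) model \cite{DCMM} combines the two. At bounded degree only partial recovery is possible. The benchmark is the Kesten--Stigum condition $\rho\lambda^2>1$ \cite{KS}, where $\rho$ is the growth rate of neighborhoods and $\lambda$ is the correlation of memberships across an edge. In various blockmodels it is attained by self-avoiding and non-backtracking walks \cite{Mas,BLM,GLM,HS}, by graph distances \cite{ABRS,SM}, and by the Bethe Hessian \cite{SZ,DM}.

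Another family of methods measures closeness with ordinary random walks. Jing, Li, Ying and Yu \cite{SLIM} started from $\E e^{-\gamma h_{ij}}$, where $h_{ij}$ is the first hitting time from $i$ to $j$, and arrived at the symmetric Laplacian inverse matrix (SLIM). Qing and Wang \cite{QW} carried it over to the DCMM model under the name Mixed-SLIM. Its purpose is to cope with sparsity, but the analysis in \cite{QW} concerns degrees of order at least $\log n$. Network embedding methods factorize the entrywise \emph{logarithm} of similar matrices. Examples are DeepWalk and NetMF \cite{DW,NetMF}, and STRAP \cite{STRAP}, whose matrix on an undirected graph is essentially a truncated logarithm of SLIM; see also \cite{HSJ}. The recovery guarantees for such embeddings that we know of need degrees that grow with $n$ \cite{ZT,BBD,DMW}. Kojaku et al.\ \cite{KRAF} argued that DeepWalk and related methods reach the detectability limit when the average degree is large.

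In this paper we determine what the logarithm of SLIM detects at bounded degree, in the DCMM model of Assumption \ref{A1} and for the cutoffs specified in Theorem \ref{main}. Let $m(s)$ be the exponential growth rate of $\E\sum_{|v|=k}(\E_ve^{-\gamma h_o})^s$ on the limiting tree with root $o$, and let $m(s_*)=1$. The threshold is
\[
\lambda_\gamma=1/m(s_*/2).
\]
A membership direction with eigenvalue $\lambda>\lambda_\gamma$ is visible in an embedding of polylogarithmic dimension. One with $|\lambda|<\lambda_\gamma$ is invisible even in dimension $n^{1-\delta}$ (Theorem \ref{main}). Without the logarithm, no direction is visible (Proposition \ref{plain}). Theorem \ref{where} shows that $\rho\lambda_\gamma^2>1$ for every $\gamma$, that the gap closes as $\gamma\to\infty$, and that degree heterogeneity keeps it open at large degree.

The main difficulty is to bound the number of large eigenvalues, because the weight of a path depends on all the trees that hang from it. We use the self-avoiding path expansion of \cite{Mas,BLM}, in the setting of random matchings as in \cite{Bor}. To remove the dependence, we color each edge by the history of a rounded hitting-time recursion. Given the colors, the weights are deterministic and the graph is a colored configuration model. Bordenave and Caputo \cite{BC} introduced such conditioning with entire neighborhoods as colors. The rounded recursion needs only $e^{O(h)}$ colors at depth $h$, which is what makes it usable here.

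\section{Degree-corrected mixed membership model}\label{model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x'$ for the transpose. Leading eigenvectors are orthonormal and ordered by the absolute value of their eigenvalues, with ties broken arbitrarily. Positive constants $c,C$ may change from line to line. They may depend on the model and on other fixed parameters, but not on $n$ or on the cutoff $\eps$ introduced below. The relation $a\asymp b$ means $cb\le a\le Cb$, and ``whp'' means with probability tending to one.

Node $i$ has a degree parameter $\theta_i$ and a membership vector $\pi_i$ in the probability simplex of $\mathbb{R}^K$. Let $\Theta=\mathrm{diag}(\theta_i)$ and let $\Pi$ have rows $\pi_i'$. The mixing matrix $P$ is symmetric with nonnegative entries. Given the node parameters, the edges are independent, with
\[
\Pr(A_{ij}=1)=\Omega_{ij}\quad(i<j),\qquad \Omega=n^{-1}\Theta\Pi P\Pi'\Theta .
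\]

\begin{assumption}\label{A1}
The pairs $(\theta_i,\pi_i)$ are independent copies of $(\theta,\pi)$. Their law, $K$ and $P$ do not depend on $n$. The variable $\theta$ is independent of $\pi$ and lies in $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$. The matrices $P$ and $\E\pi\pi'$ are nonsingular, $P\,\E\pi=\mathbf 1$, and $\rho:=\E\theta^2>1$.
\end{assumption}

Up to a rescaling of $\theta$, the condition $P\,\E\pi=\mathbf 1$ says that all communities have the same expected degree. It is the usual way of ensuring that degrees do not reveal memberships.

Let $1=\lambda_1\ge\dots\ge\lambda_K\ge-1$ be the eigenvalues of $P\,\E\pi\pi'$. There are linear functions $\phi_1=1,\phi_2,\dots,\phi_K$ on the simplex, orthonormal under the law of $\pi$, such that $\pi'P\tilde\pi=\sum_l\lambda_l\phi_l(\pi)\phi_l(\tilde\pi)$. Hence
\[
\Omega=\frac1n\sum_{l=1}^K\lambda_l\xi_l\xi_l',\qquad \xi_l(i)=\theta_i\phi_l(\pi_i),
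\]
and $\|\xi_l\|^2/n\to\rho$ in probability. We call $\xi_2,\dots,\xi_K$ the \emph{membership directions}. For a matrix $X$ with $n$ rows and orthonormal columns, define the overlap
\[
\ov_l(X)=\|X'\xi_l\|^2/\|\xi_l\|^2 .
\]
For example, two equal pure communities with edge probabilities $a/n$ and $b/n$ give $\rho=(a+b)/2$ and $\lambda_2=(a-b)/(a+b)$, and $\xi_2$ is proportional to the vector of $\pm1$ labels.

The local limit of the network is the following tree $\cT$. Let $\bar\theta=\E\theta$, and let $\theta^{(j)}$ have the law of $\theta$ reweighted by $\theta^j$. The root $o$ has parameters distributed as $(\theta,\pi)$. A node $u$ has $\mathrm{Poisson}(\bar\theta\theta_u)$ children. Independently, each child receives a degree parameter distributed as $\theta^{(1)}$ and a membership vector with density $\pi\mapsto\pi_u'P\pi$ with respect to the law of $\pi$. The memberships thus form a stationary reversible Markov chain, whose law does not depend on the shape of the tree or on the degree parameters. We write $|v|$ for the depth of $v$.

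\section{Methodology}

This section defines the embedding and then discusses its tuning parameters.

\subsection{Algorithm: Log-SLIM}

Fix $\gamma>0$ and put $\alpha=e^{-\gamma}$. Let $d_i$ be the degrees and $\hat D=\mathrm{diag}(d_i)$. Rows of $\hat D^{-1}A$ at isolated nodes are set to zero. Following \cite{SLIM,QW}, let
\[
\hat W=(I-\alpha\hat D^{-1}A)^{-1},\qquad \hat M_{ij}=\tfrac12(\hat W_{ij}+\hat W_{ji})\quad(i\ne j),\qquad \hat M_{ii}=0 .
\]
For a cutoff $\eps>0$ and a function $f$ such as $f(x)=\log(1+x)$, define
\[
\hat L_{ij}=f(\hat M_{ij}/\eps).
\]
The \emph{Log-SLIM embedding} $\hat X_r$ is the $n\times r$ matrix of the $r$ leading eigenvectors of $\hat L$.

An embedding with exactly $K$ columns is obtained by cross-validation, a device also used in \cite{HS}. Hold out each edge independently with probability $n^{-2/3}$, and let $A^{\rm out}$ be the adjacency matrix of the held-out edges. Compute $\hat X_r$ from the remaining edges. Let $\hat V$ contain the $K$ leading eigenvectors of $\hat X_r'A^{\rm out}\hat X_r$, and output $\hat X=\hat X_r\hat V$.

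\subsection{Choice of tuning parameters}

The choice of $f$ does not affect the threshold. Our results cover $\log(1+x)$, the truncated logarithm $\max(\log x,0)$ used in \cite{NetMF,STRAP}, and the clipping $\min(x,1)$. For $\eps$ and $r$, one may take $\eps=(\log n)^{-C_0}$ and $r=\lceil\eps^{-C_0}\rceil$ with a large constant $C_0$.

The discount rate $\gamma$ does affect the threshold. Any direction with $\lambda_l>\rho^{-1/2}$ is detected once $\gamma$ is large enough.

For large networks, \cite{QW} replace $\hat W$ by a partial sum of $\sum_j\alpha^j(\hat D^{-1}A)^j$. Theorem \ref{main} also holds for this version if the sum runs at least up to
\[
T=\lceil 2\gamma^{-1}\log(1/\eps)\rceil .
\]

\section{Theoretical results}

Throughout this section $\gamma>0$ is fixed and Assumption \ref{A1} holds. Statements about $\hat L$ also use the following assumption.

\begin{assumption}\label{A2}
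The fixed function $f:[0,\infty)\to[0,\infty)$ is nondecreasing, Lipschitz and not identically zero, and $f(x)\le C\log(1+x)$. The cutoff $\eps=\eps_n$ satisfies $\eps\le(\log n)^{-2}$ and $\log(1/\eps)=o(\log n/\log\log n)$.
\end{assumption}

On a graph, let $F_{uv}=\E_ue^{-\gamma h_v}$, where $h_v$ is the time at which the simple random walk started from $u$ first hits $v$. For $s\ge0$, define on $\cT$
\[
m(s)=\lim_{k\to\infty}\Big(\E\sum_{|v|=k}F_{vo}^{\,s}\Big)^{1/k}.
\]

\begin{lemma}\label{Lm}
The limit exists. The function $m$ is continuous and strictly decreasing, with $m(0)=\rho$ and $m(1)\le\alpha$.
\end{lemma}

For $\lambda\in(1/\rho,1]$, the equation $\lambda m(s)=1$ therefore has a unique solution $s(\lambda)\in(0,1)$. Put
\[
s_*=s(1),\qquad \lambda_\gamma=1/m(s_*/2)\in(1/\rho,1).
\]
Then $\lambda>\lambda_\gamma$ exactly when $s(\lambda)>s_*/2$. This comparison with half the growth exponent is the one behind the Kesten--Stigum condition, with distance now measured by $-\log F$. The next lemma gives the size of the signal.

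\begin{lemma}\label{Lsignal}
Under Assumptions \ref{A1} and \ref{A2}, the following hold whp. If $\lambda_l>\lambda_\gamma$ and $s=s(\lambda_l)$, then
\[
\xi_l'\hat L\xi_l\ge cn\eps^{-s}\qquad\text{and}\qquad\|\hat L\xi_l\|^2\le Cn\eps^{-2s}.
\]
If $|\lambda_l|<\lambda_\gamma$, then $\|\hat L\xi_l\|^2\le Cn\eps^{-s_*}$.
\end{lemma}

The next two lemmas place the noise at the scale $\eps^{-s_*/2}$. The first is the core of the paper.

\begin{lemma}\label{Lfew}
Under Assumptions \ref{A1} and \ref{A2}, for each $x\in(s_*/2,1)$ there is $C$ such that whp at most $\eps^{-C}$ eigenvalues of $\hat L$ exceed $\eps^{-x}(\log n)^C$ in absolute value.
\end{lemma}

\begin{lemma}\label{Lmany}
Under Assumptions \ref{A1} and \ref{A2}, there is $C$ such that, for every fixed $B>0$, whp at least $n\eps^{C}$ eigenvalues of $\hat L$ exceed $B\eps^{-s_*/2}$.
\end{lemma}

Together these lemmas give the main result.

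\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, there are $C_0,c_0>0$, depending only on the model, $\gamma$ and $f$, with the following property. Suppose that $\eps\le(\log n)^{-C_0}$ and $\eps^{-C_0}\le r\le n\eps^{C_0}$, and let $2\le l\le K$.
\begin{enumerate}
\item[(a)] If $\lambda_l>\lambda_\gamma$, then $\ov_l(\hat X_r)\ge c_0$ whp.
\item[(b)] If $|\lambda_l|<\lambda_\gamma$, then $\ov_l(\hat X_r)\to0$ in probability.
\item[(c)] If $P$ is positive definite and $r=n^{o(1)}$, then (a) and (b) also hold for the $n\times K$ matrix $\hat X$.
\end{enumerate}
\end{theorem}

We next compare $\lambda_\gamma$ with the Kesten--Stigum threshold $\rho^{-1/2}$.

\begin{theorem}\label{where}
Under Assumption \ref{A1}, for every $\gamma>0$,
\[
1<\rho\lambda_\gamma^2\le(2+\theta_{\max}^2)^{(\log\rho)/\gamma}.
\]
Moreover, if $\theta=\sqrt d\,\vartheta$, with $\gamma$ and the law of $\vartheta$ fixed, then
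\[
\lim_{d\to\infty}\rho\lambda_\gamma^2=\frac{\E\vartheta\;\E\vartheta^2}{(\E\vartheta^{3/2})^2}.
\]
This limit equals one if and only if $\vartheta$ is constant.
\end{theorem}

The strict inequality reflects the fact that the walk weights the nodes at a given distance unevenly. It is analogous to the dimension drop of harmonic measure \cite{LPP}. Finally, the entrywise transform cannot be omitted.

\begin{proposition}\label{plain}
Under Assumption \ref{A1}, let $X$ consist of the $r=o(n)$ leading eigenvectors of $\hat M$. Then $\ov_l(X)\to0$ in probability for every $l$.
\end{proposition}

\begin{remark}
For distinct non-isolated nodes, $\hat M_{ij}=\psi(d_i,d_j)\hat W_{ij}/d_j$ with $\psi(a,b)=(a+b)/2$. The proof of Theorem \ref{main} uses only that $\psi$ is symmetric and $1\le\psi(a,b)\le ab$. The same threshold therefore holds for $\psi=1$, which is the degree normalization used by DeepWalk.
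\end{remark}

\section{Discussion}

Hitting times carry enough information to detect mixed memberships at bounded degree, once an entrywise transform stops the nearest nodes from dominating. The resulting embedding has a sharp threshold, and its distance from the Kesten--Stigum threshold is controlled by the discount rate. At large degree with constant $\theta$, Theorem \ref{where} agrees with the conclusion of \cite{KRAF}. At any fixed degree, and also at large degree with heterogeneous $\theta$, the embedding studied here is strictly suboptimal.

Several questions remain. Our cutoffs are $n^{-o(1)}$, so the scale $\eps\asymp1/n$ of the original DeepWalk matrix is not covered. We have not determined the smallest sufficient $r$, and we do not claim that the first $K$ eigenvectors of $\hat L$ are the informative ones. The value of the overlap and the cases $\lambda_l=\lambda_\gamma$ and $\lambda_l\le-\lambda_\gamma$ are also open, as are models with unbounded degree parameters.

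\appendix
\section*{Supplementary information: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Put $t=\log(1/\eps)$ and $\Delta=\log n$. By Assumption \ref{A2}, $\Delta\le\eps^{-1/2}$, and both $\eps^{-C}$ and $\Delta^{CT}$ are $n^{o(1)}$. The matrices $\hat W$, $\hat M$ and $\hat L$ make sense on any locally finite graph. For non-isolated nodes let $G_{uv}=\hat W_{uv}/d_v$. This matrix is symmetric, $G_{uv}=F_{uv}G_{vv}$, and $\hat M_{uv}=\psi(d_u,d_v)G_{uv}$ for $u\ne v$.

\subsection{Hitting times on trees}

On a tree, $F$ is multiplicative along paths. For adjacent $u,v$ put $\kappa_{uv}=1-\alpha F_{uv}\in[1-\alpha^2,1]$. Conditioning on the first step of the walk gives
\begin{equation}\label{rec}
F_{uv}=\frac{\alpha}{1+\sum_{w\sim u,\,w\ne v}\kappa_{wu}}\asymp\frac1{d_u},\qquad
G_{uu}=\frac1{\sum_{w\sim u}\kappa_{wu}}\in\Big[\frac1{d_u},\frac C{d_u}\Big].
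\end{equation}

For a word $\mathbf b=(\beta_1,\dots,\beta_k)$ with all $\beta_i\ge2$, let $J(\mathbf b)$ be the determinant of the tridiagonal matrix with diagonal $\mathbf b$ and off-diagonal entries $-\alpha$. For the empty word, $J=1$. Put $\sigma(\mathbf b)=k\gamma+\log J(\mathbf b)$. By the three-term recursion and induction, appending $\beta$ at either end multiplies $J$ by a factor in $[\beta-\alpha^2,\beta]$. Thus
\begin{equation}\label{step}
\gamma\le\gamma+\log(\beta-\alpha^2)\le\sigma(\mathbf b,\beta)-\sigma(\mathbf b)\le\gamma+\log\beta,
\end{equation}
and likewise for $\sigma(\beta,\mathbf b)$.

Suppose $z_0\in[0,\alpha]$ and $z_i=\alpha/(\beta_i-\alpha z_{i-1})$. Then all $z_i\in[0,\alpha]$, and induction gives
\begin{equation}\label{prod}
z_1\cdots z_k=\frac{\alpha^k}{J(\beta_1,\dots,\beta_k)-\alpha z_0J(\beta_2,\dots,\beta_k)}\in\Big[e^{-\sigma(\mathbf b)},\frac{e^{-\sigma(\mathbf b)}}{1-\alpha^2}\Big].
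\end{equation}
Splitting this product in two shows that
\begin{equation}\label{quasi}
|\sigma(\mathbf b_1,\mathbf b_2)-\sigma(\mathbf b_1)-\sigma(\mathbf b_2)|\le C .
\end{equation}

Now take a path $u=u_0,\dots,u_{k+1}=v$ in a tree. For $1\le i\le k$ let $\beta_i=2+\sum_w\kappa_{wu_i}$, the sum being over the neighbors of $u_i$ off the path. Write $\sigma(u,v)=\sigma(\beta_1,\dots,\beta_k)$. By \eqref{rec}, $z_i=F_{u_iu_{i+1}}$ obeys the recursion above. Hence
\begin{equation}\label{green}
F_{uv}\asymp\frac{e^{-\sigma(u,v)}}{d_u},\qquad
\frac{c\,e^{-\sigma(u,v)}}{d_ud_v}\le\hat M_{uv}\le Ce^{-\sigma(u,v)} .
\end{equation}

We use the Mecke formula for Poisson processes in the following form, which we call the \emph{skeleton formula}. Let $\mathcal S$ be a finite rooted tree. The expected number of root-preserving embeddings of $\mathcal S$ in $\cT$ is $\prod_{u\in\mathcal S}\E\theta^{\deg u}$. Seen from such an embedding, the nodes of $\mathcal S$ have independent parameters $\theta_u\sim\theta^{(\deg u)}$, and each has $\mathrm{Poisson}(\bar\theta\theta_u)$ further children that head independent branches. In particular, each node of degree two in $\mathcal S$ contributes a factor $\rho$, and the variables $\beta_i$ at these nodes are independent copies of
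\[
\beta=2+\sum_{j=1}^{N}\kappa_j,\qquad N\sim\mathrm{Poisson}(\bar\theta\,\theta^{(2)}).
\]
Here the $\kappa_j$ are independent and distributed as $\kappa_{vo}$ for a child $v$ of the root. Below, $\sigma_k=\sigma(\beta_1,\dots,\beta_k)$ for independent copies of $\beta$, and $\sigma_0=0$.

\begin{proof}[Proof of Lemma \ref{Lm}]
By \eqref{green} and the skeleton formula, $\E\sum_{|v|=k+1}F_{vo}^s\asymp a_k$, where $a_k=\rho^k\E e^{-s\sigma_k}$. By \eqref{quasi}, $a_{j+k}\asymp a_ja_k$. Fekete's lemma, applied to $Ca_k$ and to $ca_k$, shows that the limit exists and that
\begin{equation}\label{fekete}
\rho^k\,\E e^{-s\sigma_k}\asymp m(s)^k .
\end{equation}
By \eqref{step}, $m(s+h)\le\alpha^hm(s)$ for $h>0$, and
\begin{equation}\label{mbounds}
\rho\alpha^s\,\E\beta^{-s}\le m(s)\le\rho\alpha^s\,\E(\beta-\alpha^2)^{-s}.
\end{equation}
H\"older's inequality makes $\log m$ convex, so $m$ is continuous on $(0,\infty)$. By \eqref{mbounds} it is also continuous at $0$, with $m(0)=\rho$. Finally, $F_{vo}=G_{ov}/G_{oo}\le d_o\hat W_{ov}$. Hence
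\begin{equation}\label{mass}
\sum_{|v|\ge k}F_{vo}\le d_o\alpha^k/(1-\alpha)\qquad(k\ge1),
\end{equation}
which gives $m(1)\le\alpha$.
\end{proof}

We also need a renewal estimate. For $\lambda\in(1/\rho,1]$ and $s=s(\lambda)$,
\begin{equation}\label{renewal}
U_\lambda(y):=\sum_{k\ge0}(\rho\lambda)^k\Pr(\sigma_k\le y)\asymp e^{sy}\qquad(y\ge0).
\end{equation}
To prove it, let $\tau=\min\{k:\sigma_k>y\}$. By \eqref{step}, $\tau\le y/\gamma+1$. Take $k$ larger than this bound and split $\sigma_k$ at $\tau$. By \eqref{quasi} and \eqref{fekete},
\[
1\asymp(\rho\lambda)^k\,\E e^{-s\sigma_k}\asymp\E\big[(\rho\lambda)^\tau e^{-s\sigma_\tau}\big].
\]
Since $\sigma_\tau>y$, we get $U_\lambda(y)\ge\E(\rho\lambda)^{\tau-1}\ge ce^{sy}$. On the other hand, $\sigma_j\in(y,y+\gamma]$ forces $j=\tau$, so $U_\lambda(y+\gamma)-U_\lambda(y)\le Ce^{sy}$. Summing these increments from $U_\lambda(0)=1$ gives the upper bound.

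\subsection{Proof of Theorem \ref{where}}

Since $m(s_*)=1$, we have $\rho\lambda_\gamma^2=m(0)m(s_*)/m(s_*/2)^2$. This is at least one by log-convexity.

Suppose that it equals one. By \eqref{fekete}, $Z_k=\rho^{k/2}e^{-s_*\sigma_k/2}$ then satisfies $\E Z_k\ge c$ and $\E Z_k^2\le C$. For a large constant $B$ it follows that $\Pr(1/B\le Z_k\le B)\ge c$. So $\sigma_k$ lies in a deterministic interval of fixed length with probability bounded away from zero.

We show that this is impossible. Both $\{\beta=2\}$ and $\{\beta\ge3\}$ have positive probability. We may therefore generate each $\beta_i$ so that, with a fixed positive probability, it is decided by a fair coin between $2$ and a value that is at least $3$. Condition on everything except the outcomes of these coins. With probability tending to one there are at least $ck$ of them.

Expanding the determinant along row $i$ gives $J=J_-J_+(\beta_i-y)$. Here $J_\pm$ are the determinants of the words on either side of $i$, and $y\in[0,2\alpha^2]$ does not depend on $\beta_i$. Thus turning any coin to its larger value increases $\sigma_k$ by at least $\log(3/2)$. The coin outcomes that put $\sigma_k$ in an interval of fixed length therefore form a union of boundedly many antichains. By Sperner's theorem, as in \cite{Erdos}, they have probability $O(k^{-1/2})$. This is a contradiction, so $\rho\lambda_\gamma^2>1$.

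For the upper bound, \eqref{mbounds} gives $1=m(s_*)\le\rho\alpha^{s_*}$, so $s_*\le(\log\rho)/\gamma$. Together with Jensen's inequality it also gives $m(s_*/2)\ge\rho\alpha^{s_*/2}(\E\beta)^{-s_*/2}$. Hence $\rho\lambda_\gamma^2\le(\E\beta)^{s_*}$, and $\E\beta\le2+\theta_{\max}^2$.

Finally let $d\to\infty$. By \eqref{rec}, $\kappa_j\to1$ in probability, so $\beta/(d\,\E\vartheta)$ converges in law to $\vartheta^{(2)}$. Also $\beta-\alpha^2\ge(1-\alpha^2)(1+N)$, and $\E(d/(1+N))^2$ is bounded. So \eqref{mbounds} gives, uniformly in $s\in[0,1]$,
\[
m(s)=(1+o(1))\,d^{1-s}\alpha^s(\E\vartheta)^{-s}\,\E\vartheta^{2-s}.
\]
Therefore $s_*\to1$, and $m(0)m(s_*)/m(s_*/2)^2$ has the stated limit. The last assertion is the equality case of the Cauchy--Schwarz inequality. \qed

\subsection{Local approximation and proofs of Lemmas \ref{Lsignal} and \ref{Lmany}}

We record three elementary facts. Facts (F1) and (F2) hold, with the same proofs, for the Poisson multigraph of Section \ref{core}.

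\medskip\noindent\textbf{(F1)} \emph{Whp all degrees are at most $\Delta$, and every ball of radius $j$ has at most $C^j\log n$ nodes.}

Given a sphere of size $q$, the size of the next sphere is dominated by $\mathrm{Binomial}(n,\min(1,Cq/n))$. By Chernoff's bound it is at most $C\max(q,\log n)$ with probability at least $1-n^{-3}$. The degree bound is a similar tail estimate.

\medskip\noindent\textbf{(F2)} \emph{The balls of radius $j\le Ct$ around one or two given nodes, with their parameters, can be coupled to independent copies of $\cT$ cut at depth $j$, with failure probability at most $\eps^{-C}/n$.}

Consider a marked forest with $q$ nodes, and let $\mu\le Cq$ be the sum of $\bar\theta\theta_u$ over its nodes of depth less than $j$. The ratio of its density in the network to its density under the tree law has three factors. The choice of distinct labels contributes at least $1-q^2/n$. The absence of other edges among the $q$ nodes contributes at least $1-Cq^2/n$. The absence of further neighbors contributes at least $e^\mu(1-\mu/n)^n\ge1-\mu^2/n$ when $\mu\le n$. So the ratio is at least $1-Cq^2/n$. Since $\E q^2\le C^j$ under the tree law, (F2) follows.

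By (F2) and Chebyshev's inequality, any function $\Phi$ of the ball of radius $Ct$ with $|\Phi|\le\eps^{-C}$ satisfies
\begin{equation}\label{lln}
\Big|\frac1n\sum_i\Phi(i)-\E\Phi(\cT)\Big|\le n^{-1/3}\quad\text{whp}.
\end{equation}

\medskip\noindent\textbf{(F3)} \emph{Let $\hat L^T$ be built from $\sum_{j\le T}\alpha^j(\hat D^{-1}A)^j$ in place of $\hat W$. On any graph,}
\[
\sum_v\hat L_{uv}\le Cd_u/\eps,\qquad\sum_v|\hat L_{uv}-\hat L^T_{uv}|\le Cd_u\eps .
\]

This holds because $\psi(d_u,d_v)/d_v\le d_u$, the function $f$ is Lipschitz with $f(0)=0$, and $\alpha^T\le\eps^2$. Row $u$ of $\hat L^T$ is supported within distance $T$ of $u$ and is determined by the ball of radius $T+1$. By symmetry and (F1), $\|\hat L-\hat L^T\|=o(1)$ whp. The same bound holds for any longer partial sum.

\begin{proof}[Proof of Lemma \ref{Lsignal}]
On $\cT$ let $\xi(v)=\theta_v\phi_l(\pi_v)$ and $Z=\sum_v\hat L_{ov}\xi(v)$. Apply \eqref{lln} to $\xi(o)Z$ and $Z^2$, computed with $\hat L^T$ and multiplied by $1\{d_o\le\Delta\}$. By (F1), (F3) and the Poisson tail of $d_o$, it suffices to bound $\E\xi(o)Z$ from below and $\E Z^2$ from above. Given the shape of the tree and the degree parameters,
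\[
\E[\xi(u)\xi(v)\mid\cdot\,]=\theta_u\theta_v\lambda_l^{\mathrm{dist}(u,v)} .
\]

Suppose $\lambda_l>\lambda_\gamma$. All terms of $\E\xi(o)Z$ are then nonnegative. Keep only those with $d_o=d_v=1$ and $\sigma(o,v)\le t-C$. For these, \eqref{green} gives $\hat L_{ov}\ge c$. The skeleton formula and \eqref{renewal} yield
\[
\E\xi(o)Z\ge cU_{\lambda_l}(t-C)\ge c\eps^{-s(\lambda_l)} .
\]

For the second moment, take $\lambda=\lambda_l$ if $\lambda_l>\lambda_\gamma$. If $|\lambda_l|<\lambda_\gamma$, take any $\lambda$ with $\max(|\lambda_l|,1/\rho)<\lambda<\lambda_\gamma$. Let $s=s(\lambda)$, so that $2s\ne s_*$.

Two nodes $v_1,v_2$ and the root span a tree with three possibly empty legs, which meet at the last common ancestor of $v_1$ and $v_2$. Let $k_0,k_1,k_2$ be the numbers of interior nodes on the legs leading to $o,v_1,v_2$. Each triple corresponds to at most eight skeletons, and each skeleton has at most $C\rho^{k_0+k_1+k_2}$ embeddings in expectation. The legs carry independent words, with values $\sigma^{0},\sigma^{1},\sigma^{2}$. By \eqref{step}, \eqref{quasi} and \eqref{green},
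\[
\hat L_{ov_i}\le C\log\big(1+e^{t-\sigma^{0}-\sigma^{i}}\big).
\]
Since $\mathrm{dist}(v_1,v_2)\ge k_1+k_2$, we obtain
\[
\E Z^2\le C\sum_k\rho^k\,\E\Psi(t-\sigma_k)^2,\qquad
\Psi(y)=\sum_k(\rho\lambda)^k\,\E\log(1+e^{y-\sigma_k}).
\]
By \eqref{renewal} and $0<s<1$,
\[
\Psi(y)\le C\sum_{j\ge0}e^{sj}\log(1+e^{y-j})\le C\min(e^{sy},e^y).
\]
Applying \eqref{renewal} again, now to $U_1$, gives
\[
\E Z^2\le C\sum_{j\ge0}e^{s_*j}\min\big(e^{2s(t-j)},e^{2(t-j)}\big)\le Ce^{t\max(2s,s_*)} .
\]
This proves both upper bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lmany}]
Choose $x_0$ with $f(x_0)>0$. Condition $\cT$ on $d_o=b$, where $b$ is a large fixed integer, and let
\[
V=\{v\ne o:F_{vo}^2\ge2x_0b\eps\}.
\]
For large $n$, all nodes of $V$ have depth at most $T$, because $F_{vo}\le\alpha^{|v|}$. For distinct $v,w\in V$, counting only the walks that pass through $o$ gives
\[
G_{vw}\ge F_{vo}F_{wo}G_{oo}\ge2x_0\eps .
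\]
Truncation at $T$ changes $G_{vw}$ by at most $C\eps^2$, so $\hat L^T_{vw}\ge f(x_0)$. Hence the submatrix of $\hat L^T$ on the ball of radius $T$ has an eigenvalue at least $f(x_0)(|V|-1)$.

The $b$ branches are identically distributed, with a law that does not depend on $b$, and $F_{vo}$ depends only on the branch containing $v$. Counting only leaves, \eqref{green} and \eqref{renewal} give
\[
\E[\,|V|\mid d_o=b]\ge cb\,U_1\big(\tfrac12\log\tfrac1{b\eps}-C\big)\ge cb^{1-s_*/2}\eps^{-s_*/2},
\]
with $c$ independent of $b$. By \eqref{mass}, $|V|\le C\sqrt{b/\eps}$. So $|V|$ exceeds half of this lower bound with conditional probability at least $c\sqrt\eps$.

Now fix $b$ large in terms of $B$. For large $n$, the submatrix has an eigenvalue above $2B\eps^{-s_*/2}$ with unconditional probability at least $\eps$. This event depends only on the ball of radius $2T+1$. By \eqref{lln}, whp it occurs at $n\eps/2$ or more nodes of the network. By (F1) we can select $n\eps^C$ of them at mutual distances greater than $3T$, where $C$ does not depend on $B$. The corresponding test vectors have disjoint supports, and $\hat L^T$ has no entries between different supports. The min--max principle and (F3) finish the proof.
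\end{proof}

\subsection{Proof of Lemma \ref{Lfew}}\label{core}

We show that whp $\hat L$ is the sum of a matrix of rank at most $\eps^{-C}$ and a matrix of norm at most $\eps^{-x}\Delta^C$. The lemma then follows from Weyl's inequality for singular values.

\paragraph{Step 1: half-edges.}
Given the node parameters, form a multigraph as follows. For all ordered pairs of nodes $(i,j)$ and of communities $(k,l)$, place an independent Poisson number of directed edges from $i$ to $j$ with label $(k,l)$, with mean
\[
\theta_i\pi_i(k)P_{kl}\pi_j(l)\theta_j/(2n).
\]
If directions and labels are ignored, distinct nodes $i,j$ are joined by $\mathrm{Poisson}(\Omega_{ij})$ edges. Uniformly in the node parameters, the multigraph is simple with probability at least $c$. Conditioned on this, its edges are independent with probabilities $\Omega_{ij}/(1+\Omega_{ij})$. The squared Hellinger distance from this law to that of $A$ is $O(\sum\Omega_{ij}^3)=O(1/n)$. It therefore suffices to show that the probability that the multigraph is simple and the claim fails tends to zero.

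For each label, the Poisson mean is a function of $i$ times a function of $j$. We may thus first generate the tails and heads of the edges, which we call \emph{half-edges}. For each label we then pair tails with heads by an independent uniform bijection. Write $a^*$ for the partner of the half-edge $a$.

\paragraph{Step 2: colors.}
Let $\kappa_a$ be the quantity $\kappa_{uv}$ on the universal covering tree, for the edge that leaves $u$ through $a$. By \eqref{rec},
\begin{equation}\label{krec}
\kappa_a=1-\frac{\alpha^2}{1+\Sigma_a},\qquad\Sigma_a=\sum_{b\ne a\text{ at }u}\kappa_{b^*}.
\end{equation}
The derivative of $\log\kappa_a$ with respect to $\log\Sigma_a$ is
\[
\frac{\alpha^2\Sigma_a}{(1+\Sigma_a)(1+\Sigma_a-\alpha^2)}\in[0,\alpha^2].
\]
So \eqref{krec} contracts the sup-distance between logarithms by the factor $\alpha^2$.

Put $\kappa_a^{(0)}=1$. Obtain $\kappa^{(j)}$ by applying \eqref{krec} to $\kappa^{(j-1)}$ and rounding each logarithm up to a multiple of $\alpha^j$. The errors $e_j=\sup_a|\log\kappa_a^{(j)}-\log\kappa_a|$ satisfy $e_j\le\alpha^2e_{j-1}+\alpha^j$, and hence $e_j\le C\alpha^j$. Consequently, given $\kappa_a^{(j-1)}$, there are at most $C$ possible values of $\kappa_a^{(j)}$. Take $h=2T$. The \emph{history} $(\kappa_a^{(j)})_{j\le h}$ then has at most $C^h\le\eps^{-C}$ possible values, and $e_h\le C\eps^4$.

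The \emph{color} of $a$ consists of its label, whether it is a tail or a head, its own history, and the history of $a^*$. Two half-edges are \emph{compatible} if they have the same label, opposite roles, and interchanged histories.

Any pairing of compatible half-edges produces the same histories. Indeed, suppose the values at step $j-1$ are unchanged. Then each half-edge receives the same value from its new partner as from its old one, so the values at step $j$ are unchanged. Conversely, every pairing that produces the given colors pairs only compatible half-edges.

Let $\cF$ be generated by the node parameters, the half-edges and their colors. We have shown that \emph{given $\cF$, the pairing consists of independent uniform bijections between compatible color classes}. From now on we assume that all degrees are at most $\Delta$, which is an event in $\cF$.

\paragraph{Step 3: a sum over paths.}
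For a half-edge $a$ at $u$, let $\ell_a$ and $\ell_u$ be the numbers
\[
\frac12\Big(\gamma+\log\Big(1+\sum_{b\ne a\text{ at }u}\kappa^{(h)}_{b^*}\Big)\Big)
\qquad\text{and}\qquad
\frac12\log\sum_{b\text{ at }u}\kappa^{(h)}_{b^*},
\]
each rounded up to a multiple of $\eps^4$. They are $\cF$-measurable, with $\ell_a>0$ and $\ell_u\ge-C$. By \eqref{rec}, they are within $C\eps^4$ of $-\frac12\log F_{uv}$ and $-\frac12\log G_{uu}$ on the covering tree.

A \emph{path} $p$ of length $j$ consists of distinct nodes $u_0,\dots,u_j$ and compatible pairs $e_i=\{a_i,b_i\}$, where $a_i$ is at $u_{i-1}$, $b_i$ is at $u_i$, and $b_i\ne a_{i+1}$. Let $\chi_e$ indicate that the pair $e$ is an edge. A path is \emph{present} if all its pairs are edges. For a path from $u$ to $v$ define
\[
\ell(p)=\sum_i(\ell_{a_i}+\ell_{b_i}),\qquad\omega(p)=e^{-x\ell(p)},\qquad
w(p)=f\big(\eps^{-1}\psi(d_u,d_v)e^{-\ell_u-\ell_v-\ell(p)}\big).
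\]
These weights are $\cF$-measurable and invariant under reversal. The weight $\omega$ is multiplicative and at most one. Since $\log(1+y)\le y^x/x$,
\begin{equation}\label{wbound}
w(p)\le C\Delta^2\eps^{-x}\omega(p),\qquad\text{and also}\qquad w(p)\le Ct .
\end{equation}

Let $S_{uv}$ be the sum of $w(p)$ over the present paths from $u$ to $v$ of length between $1$ and $T$. On the covering tree $G_{uv}^2=F_{uv}F_{vu}G_{uu}G_{vv}$. So for a present path, $e^{-\ell_u-\ell_v-\ell(p)}$ equals the Green function $G$ of its lift up to a factor $1+O(T\eps^4)$. If the ball of radius $T+1$ around $u$ is a tree, walks of at most $T$ steps from $u$ are the same on the graph and on its cover. Applying (F3) on both gives, for such $u$,
\begin{equation}\label{LS}
\sum_v|\hat L_{uv}-S_{uv}|\le C\Delta(\eps+T\eps^3)=o(1).
\end{equation}

\paragraph{Step 4: few nodes are heavy.}
Let $Y(u)=\sum\omega(p)^2$, summed over the present paths from $u$ of length between $0$ and $T$. Call $u$ \emph{heavy} if $Y(u)>\Delta^2$. This depends only on a ball of radius $O(t)$.

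On $\cT$, \eqref{green} gives $Y(o)\le C\sum_ve^{-2x\sigma(o,v)}$, where $\sigma(o,o)=0$. We bound the $q$th moment of this sum. The tree spanned by $o,v_1,\dots,v_q$ is cut by these nodes and by its branch points into at most $2q$ segments. Assign each segment to the first $v_i$ whose path from the root uses it. The segments assigned to $v_i$ form a final piece of that path. By \eqref{step} and \eqref{quasi},
\[
\prod_ie^{-\sigma(o,v_i)}\le C^q\prod_{\text{segments}}e^{-\sigma(\text{segment})}.
\]
If segment lengths are ignored, there are at most $(Cq)^q$ such marked trees. Since $2x>s_*$, \eqref{fekete} gives $\sum_k\rho^k\E e^{-2x\sigma_k}<\infty$. The skeleton formula therefore yields $\E Y(o)^q\le(Cq)^q$. Taking $q=\lceil\log n\rceil$ shows that the root is heavy with probability at most $1/n$.

By (F2), the expected number of heavy nodes is at most $\eps^{-C}$. The same holds for the number of nodes whose ball of radius $T+1$ is not a tree. Call a node \emph{clean} if this ball is a tree and contains no heavy node. By Markov's inequality and (F1), whp
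\begin{equation}\label{heavy}
\E[\#\text{heavy nodes}\mid\cF]\le\eps^{-C},\qquad\#\text{nodes that are not clean}\le\eps^{-C}.
\end{equation}
Zeroing the rows and columns of the nodes that are not clean is a perturbation of rank at most $2\eps^{-C}$. By \eqref{LS}, it remains to decompose the restriction of $S$ to the clean nodes.

\paragraph{Step 5: rare colors.}
A color is \emph{rare} if fewer than $\sqrt n$ half-edges have it. Write $S=S^{\rm rare}+S^{\rm com}$, where $S^{\rm rare}$ collects the paths that use a rare color. There are at most $\eps^{-C}\sqrt n$ half-edges with rare colors. So all present paths counted in $S^{\rm rare}$ lie in a set $V_0$ of at most $n^{2/3}$ nodes.

Let $\eta=C_1/\log n$ with $C_1$ large. Whp every set of $q\le n^{2/3}$ nodes spans at most $(1+\eta)q$ edges. Indeed, with $j=\lfloor(1+\eta)q\rfloor+1$, the expected number of violating sets of size $q$ is at most
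\[
\binom nq\frac{(Cq^2/n)^j}{j!}\le C^q(q/n)^{j-q}\le n^{-1/6}(Ce^{-C_1/6})^q,
\]
because $j-q\ge\max(1,\eta q)$. The sum over $q$ tends to zero.

By the max-flow min-cut theorem, each non-loop edge inside $V_0$ can now be split into two nonnegative \emph{shares} that sum to one, one for each endpoint, so that every node receives at most $1+\eta$ in total. Orientations were used to bound spectral radii in \cite{Hayes}.

For a present path in $V_0$, let $y_i$ be the share that its $i$th edge gives to $u_{i-1}$. The constraint at $u_i$ gives $y_{i+1}\le y_i+\eta$. Note that $T\eta=o(1)$. Call a path of length at most $T$ \emph{rising} if all $y_i\ge0.45$. Cut any path of length at most $T$ after its last edge with $y_i\ge1/2$, or at $u_0$ if there is none. The first piece and the reversal of the second piece are both rising.

At most two rising paths of a given length start at any node. Three cannot diverge at the same node, since $3\cdot0.45>1+\eta$. If two diverge, their next shares are at most $0.55+\eta$, so from then on their shares $y_i$ are at most $0.56$. Every later node thus receives at least $0.44$ from the incoming edge, and no further divergence is possible.

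Let $R_{uz}$ be the sum of $\omega(p)$ over the rising paths from $u$ to $z$, including paths of length zero, and set $R_{uz}=0$ if $z$ is heavy. Each row involves at most $2(T+1)$ paths. By the Cauchy--Schwarz inequality, for every vector $\varphi$,
\[
\|R\varphi\|^2\le2(T+1)\sum_{z\text{ not heavy}}Y(z)\varphi_z^2\le2(T+1)\Delta^2\|\varphi\|^2 .
\]
For clean $u,v$, \eqref{wbound} gives $0\le S^{\rm rare}_{uv}\le C\Delta^2\eps^{-x}(RR')_{uv}$. Hence the restriction of $S^{\rm rare}$ to the clean nodes has norm at most $\eps^{-x}\Delta^C$.

\paragraph{Step 6: centering.}
From now on paths avoid rare colors. For a compatible pair $e$ whose two color classes have size $N_e\ge\sqrt n$, put $p_e=1/N_e$ and $\bar\chi_e=\chi_e-p_e$. For each half-edge $a$ whose color is not rare,
\begin{equation}\label{rows}
\sum_{e\ni a}\chi_e=\sum_{e\ni a}p_e=1 .
\end{equation}
For each path, insert the identity
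\[
\prod_{i=1}^j\chi_{e_i}=\prod_{i=1}^j\bar\chi_{e_i}+\sum_{i=1}^j\Big(\prod_{k<i}\bar\chi_{e_k}\Big)p_{e_i}\Big(\prod_{k>i}\chi_{e_k}\Big)
\]
into the definition of $S^{\rm com}$. Let $\bar S$ be the symmetric matrix that comes from the first term.

Fix $i\le j\le T$ and consider the corresponding other term. It is a sum over a first piece, from $u$ up to the half-edge $a_i$, and a node-disjoint second piece, from $b_i$ to $v$. Drop the requirement that the pieces be disjoint, and keep the same formula for $w$. The factor $w(p)p_{e_i}$, including the compatibility of $a_i$ and $b_i$, then depends on the second piece only through four quantities: the color of $b_i$, the sum of $\ell_a$ over the piece, $d_v$ and $\ell_v$. These take at most $\eps^{-C}$ values. So the new matrix has rank at most $\eps^{-C}$.

The terms that we have added are those in which the pieces share a node. By \eqref{rows}, the products of $|\bar\chi_e|$ or $\chi_e$ over all pieces of either kind through a given node sum to at most $(T+1)(2\Delta)^T$. Also $w(p)p_{e_i}\le Ctn^{-1/2}$. The added terms therefore form a matrix whose absolute row and column sums are at most $n^{-1/2+o(1)}$. Summing over $i$ and $j$, we find that $S^{\rm com}-\bar S$ is a matrix of rank at most $\eps^{-C}$ plus a matrix of norm $o(1)$.

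\paragraph{Step 7: two estimates for the trace method.}
Consider at most $\Delta^2$ distinct pairs $e$, with multiplicities $k_e\ge1$. Call $e$ \emph{free} if $k_e=1$ and $e$ shares no half-edge with another of the pairs. Let $\nu_1$ be the number of free pairs and $\nu_2$ the number of other pairs with $k_e=1$. We claim that
\begin{equation}\label{cancel}
\Big|\E\Big[\prod_e\bar\chi_e^{\,k_e}\Bigm|\cF\Big]\Big|\le C\,2^{\nu_2}n^{-\nu_1/5}\prod_ep_e .
\end{equation}

A uniform bijection between two classes of size $N$ contains $j$ given disjoint pairs with probability $(N-j)!/N!$. This equals $\E\Gamma^{-j}$, where $\Gamma$ is a gamma variable of shape $N+1$. Attach an independent variable $Z=N/\Gamma$ to each pair of compatible classes, and let $Z_e$ be the one attached to $e$. For disjoint pairs we then have
\[
\E\Big[\prod\chi_e\Bigm|\cF\Big]=\E\prod p_eZ_e .
\]
For $k\le\Delta^2$ and large $n$, the $L^k$ norm of $Z-1$ is at most
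\[
\|\Gamma-N\|_{L^{2k}}\|1/\Gamma\|_{L^{2k}}\le Ck/\sqrt N\le n^{-1/5}.
\]

For each pair that is not free, write $\bar\chi_e^{\,k_e}=c_e\chi_e+(-p_e)^{k_e}$, where $|c_e|\le1$, and expand the product. A term vanishes if the pairs that contribute $\chi_e$ are not disjoint. In every other term these pairs give factors $c_ep_eZ_e$, and the free pairs give factors $p_e(Z_e-1)$. By H\"older's inequality, the left side of \eqref{cancel} is at most
\[
(1+n^{-1/5})^{\Delta^2}\prod_{e\text{ free}}n^{-1/5}p_e\prod_{e\text{ not free}}(p_e+p_e^{k_e}).
\]
This proves \eqref{cancel}.

The second estimate is that, when the first bound in \eqref{heavy} holds, for every $u$ and $1\le j\le T$,
\begin{equation}\label{meanpath}
\sum_{p\text{ from }u,\ |p|=j}\omega(p)^2\prod_{e\in p}p_e\le2\Delta^3 .
\end{equation}
Indeed, a path is present with conditional probability at least $\prod p_e$. Separate the first pair $\{a,b\}$, and let $z(b)$ be the node of $b$. The sum is at most
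\[
\sum_{a\text{ at }u}\ \sum_bp_{\{a,b\}}\,\E[Y(z(b))\mid\cF].
\]
Now $Y(z)\le\Delta^2+\Delta^{T+1}1\{z\text{ is heavy}\}$. By \eqref{rows} and \eqref{heavy}, the last display is at most $\Delta(\Delta^2+n^{-1/2}\Delta^{T+2}\eps^{-C})\le2\Delta^3$.

\paragraph{Step 8: the trace.}
Let $q=\lfloor c_1\log n/\log\log n\rfloor$, with $c_1$ small. The trace of $\bar S^{2q}$ is a sum over closed chains of $2q$ paths, whose total length is at most $2qT\le\Delta^2$. The nodes and the distinct pairs of a chain form a connected multigraph. Let $g$ be its cyclomatic number.

Mark the endpoints of the $2q$ paths and the nodes of degree at least three. Every leaf is an endpoint, so the marked nodes cut the multigraph into at most $4q+3g$ \emph{segments}. Each path is a concatenation of whole segments, and each segment has length at most $T$.

The \emph{shape} of a chain records the abstract multigraph of segments, their lengths, and the route of each path. Fix a spanning tree of the segments. A route is determined by its endpoints and by the ordered list of oriented non-tree segments that it uses. Paths are self-avoiding, so there are at most $(2g+1)^g$ such lists for each path. Since $g\le\Delta^2$, the number of shapes with a given $g$ is at most
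\[
\Delta^{C(q+g)}(2g+1)^{2qg}\le\Delta^{Cq(g+1)} .
\]

In a segment that is traversed only once, all pairs except possibly the first and the last are free. By \eqref{wbound} and \eqref{cancel}, the conditional expectation of the term for a given chain is therefore at most $C(C\Delta^2\eps^{-x})^{2q}$ in absolute value, times a product over its segments. A segment $p$ of length $j$ contributes
\[
\omega(p)^2\prod_{e\in p}p_e\quad\text{if it is traversed at least twice},\qquad
4n^{-\max(j-2,0)/5}\prod_{e\in p}p_e\quad\text{otherwise}.
\]

We sum these nonnegative bounds over all chains of a given shape, ignoring the requirement that different segments be disjoint. First sum over each non-tree segment, with both of its ends fixed. By \eqref{rows} and $p_e\le n^{-1/2}$, this gives at most $4\Delta^{T+1}n^{-1/2}\le n^{-1/3}$.

Next sum over the tree segments, from the leaves inward, each with its inner end fixed. A segment traversed at least twice gives at most $2\Delta^3$, by \eqref{meanpath}. A segment traversed once gives at most $4\Delta^jn^{-\max(j-2,0)/5}\le4\Delta^2$. The last remaining node gives a factor $n$. Hence
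\[
\E[\mathrm{tr}\,\bar S^{2q}\mid\cF]\le n\eps^{-2qx}\sum_{g\ge0}\Delta^{Cq(g+1)}n^{-g/3}\le2n^{7/6}\eps^{-2qx},
\]
provided that $c_1$ is so small that $\Delta^{Cq}\le n^{1/6}$. By Markov's inequality, whp
\[
\|\bar S\|\le n^{1/q}\eps^{-x}\le\Delta^C\eps^{-x}.
\]
Restriction to the clean nodes increases neither rank nor norm. Together with Steps 4 to 6, this gives the required decomposition of $\hat L$. \qed

\subsection{Proofs of Theorem \ref{main} and Proposition \ref{plain}}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $s=s(\lambda_l)$ and fix $x\in(s_*/2,s)$. Let $\Lambda=\eps^{-x}(\log n)^C$ be the level in Lemma \ref{Lfew}. Let $Q$ be the projection onto the eigenvectors of $\hat L$ whose eigenvalues exceed $\Lambda$ in absolute value. If $C_0$ is large, then $\Lambda=o(\eps^{-s})$, and whp the range of $Q$ lies in the column space of $\hat X_r$. By Lemma \ref{Lsignal}, whp
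\[
cn\eps^{-s}\le\xi_l'\hat L\xi_l\le\Lambda\|\xi_l\|^2+\|Q\xi_l\|\,\|\hat L\xi_l\|\le o(n\eps^{-s})+C\sqrt n\,\eps^{-s}\|Q\xi_l\| .
\]
Hence $\|\hat X_r'\xi_l\|^2\ge\|Q\xi_l\|^2\ge cn$.

(b) Fix $B$. By Lemma \ref{Lmany}, whp the $r$ leading eigenvalues all exceed $B\eps^{-s_*/2}$ in absolute value. Lemma \ref{Lsignal} then gives
\[
\|\hat X_r'\xi_l\|^2\le B^{-2}\eps^{s_*}\|\hat L\xi_l\|^2\le Cn/B^2 .
\]
Since $B$ is arbitrary, (b) follows.

Both arguments tolerate a symmetric perturbation of $\hat L$ of norm $o(1)$. By (F3), they apply equally to the partial sums of Section 3.2.

(c) Put $\delta=n^{-2/3}$. Given the node parameters, the squared Hellinger distance between the laws of the retained graph and of $A$ is $O(\delta^2n)=o(1)$. So (a) and (b) hold for $X=\hat X_r$ computed from the retained graph. Since the columns of $\hat X$ lie in the column space of $X$, (b) follows for $\hat X$.

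Now condition also on the retained graph. The entries of $A^{\rm out}$ above the diagonal are independent. They vanish on retained edges and have mean $\delta\Omega_{ij}(1+O(1/n))$ elsewhere. Whp there are $O(n)$ retained edges, and then $\|\delta^{-1}\E A^{\rm out}-\Omega\|_F^2=O(1/n)$. If $X_i$ denotes row $i$ of $X$, then also
\[
\E\|X'(A^{\rm out}-\E A^{\rm out})X\|_F^2\le\frac{C\delta}n\sum_{i,j}\|X_i\|^2\|X_j\|^2=\frac{C\delta r^2}{n}.
\]
Thus $H=\delta^{-1}X'A^{\rm out}X$ satisfies $\|H-X'\Omega X\|\to0$ in probability. Because $\Omega$ has rank at most $K$, the same holds for the best rank-$K$ approximation $H_K=\hat V\hat V'H\hat V\hat V'$.

Let $y=X'\xi_l/\sqrt n$. As $P$ is positive definite, all the $\lambda_k$ are positive. Since $\|H\|\le C$ whp, we get whp
\[
C\|\hat V'y\|^2\ge y'H_Ky\ge y'X'\Omega Xy-o(1)\ge\lambda_l\|y\|^4-o(1).
\]
With (a), this gives $\ov_l(\hat X)\ge c$ when $\lambda_l>\lambda_\gamma$.
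\end{proof}

\begin{proof}[Proof of Proposition \ref{plain}]
Row $i$ of $\hat M$ sums to at most $d_i/(1-\alpha)$, so $\|\hat M\xi_l\|^2\le C\sum_id_i^2\le Cn$ whp.

Fix $b\ge2$. Let $\mathcal H$ be the set of nodes of degree $b+1$ that have exactly $b$ neighbors of degree one. By \eqref{lln}, whp $|\mathcal H|\ge c_bn$ for some $c_b>0$. On the non-isolated nodes, $G=(\hat D-\alpha A)^{-1}\succeq(2\hat D)^{-1}$. So the submatrix of $G$ on $\mathcal H$ has all eigenvalues at least $1/(2b+2)$.

If $u$ is a leaf attached to $v\in\mathcal H$, then $\hat M_{uw}=\frac12(b+2)\alpha G_{vw}$ for every $w\in\mathcal H$. The submatrix of $\hat M$ with these leaves as rows and $\mathcal H$ as columns therefore has $|\mathcal H|$ singular values that are at least $\alpha\sqrt b/4$. It follows that whp the $r=o(n)$ leading eigenvalues of $\hat M$ are at least $\alpha\sqrt b/4$ in absolute value. As in the proof of Theorem \ref{main}(b), $\ov_l(X)\le C/b$ whp, and $b$ is arbitrary.
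\end{proof}

\end{document}
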